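# The best possible start for the semiparametric von Mises kernel circular density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semiparametric von Mises kernel estimator multiplies a start $g$ by a kernel estimate of $f/g$. For the usual starts its variance has order $\epsilon=\nu^{1/2}/n$, where $\nu$ is the concentration of the kernel. We optimise over all starts, including those that depend on the sample and on $f$. Let $f$ be positive and continuously differentiable, and let $\nu$ be nonrandom with $\sqrt n\ll\nu\ll n^2$. Among estimators of this form whose mean integrated squared derivative is $O(\nu)$, the smallest mean integrated squared error (MISE) is asymptotic to $\gamma\,\epsilon^{4/3}\int f^{2/3}$. The universal constant $\gamma$ is given by a variational formula. If also $\epsilon\log n\to0$, the smallest uniform relative error is asymptotic in probability to $\frac12\{\epsilon\log(\nu/\sqrt n)/\min f\}^{2/3}$. Data-driven starts attain both constants when a sufficiently accurate pilot estimator is available. The constants concern the unnormalised estimator. For bounded starts, the MISE order $\epsilon^{4/3}$ remains optimal after renormalisation.

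**Keywords:** Circular data, Lower bound, Multiplicative bias correction, Perron root, Random Schrödinger operator, von Mises kernel

**MSC:** 62G07, 62H11, 60H25

## 1 Introduction

Wind directions, animal headings and times of day are observations on a circle. For a sample $\Theta_1,\dots,\Theta_n$ from a density $f$ on $[0,2\pi)$, the classical estimator averages the kernels $k_\nu(\theta-\Theta_i)$, where $k_\nu(\theta)=e^{\nu\cos\theta}/\{2\pi I_0(\nu)\}$ (Hall et al., 1987; Taylor, 2008). Multiplicative bias correction modifies it by a positive function $g$, called the start:

$$\tilde f_g(\theta)=g(\theta)\,\frac1n\sum_{i=1}^n\frac{k_\nu(\theta-\Theta_i)}{g(\Theta_i)}.\tag{1}$$

Ziane et al. (2025) study four starts. A uniform start returns the classical estimator. A kernel start gives the estimator of Jones et al. (1995), adapted to the circle by Bedouhene and Zougab (2019). A fitted von Mises density gives the estimator of Hjort and Glad (1995) (HG). Starting from HG gives the estimator of Jones et al. (1999) (JSH), with MISE of order $n^{-8/9}$ when $\nu\asymp n^{2/9}$. On the line, iterated starts (Di Marzio and Taylor, 2004) and oversmoothed starts (Hengartner and Matzner-Løber, 2009) have also been used. These starts change the bias, while the variance keeps its classical order, here $\epsilon=\nu^{1/2}/n$. We know of no earlier sharp bound over all starts.

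Our first objective is to find how far any start can improve (1). For positive $C^1$ densities and $\sqrt n\ll\nu\ll n^2$, we show that the MISE can be lowered from order $\epsilon$ to $\gamma\epsilon^{4/3}\int f^{2/3}$. Under a mild roughness condition, which cannot be omitted, it can be lowered no further. For the uniform relative error we obtain an explicit constant when $\epsilon\log n\to0$, with no roughness condition. When $\nu=O(\sqrt n)$, which covers the optimal concentrations of HG and JSH, the form (1) costs only $O(1/n)$ in MISE.

Our second objective is to reach these limits without knowing $f$. One consequence concerns positive densities with four bounded derivatives. Under the same roughness condition, the rate $n^{-8/9}$ is attainable by (1) exactly when $\nu=O(n^{2/3})$.

The proofs rest on the fact that (1) is subject to a single constraint: a certain kernel matrix must have Perron root one. Such matrices were studied for a fixed kernel by Koltchinskii and Giné (2000). For a shrinking kernel we compare them with a Schrödinger operator with white noise potential, and use a theorem of McKean (1994). A comparison of this kind appears for band random graphs in arXiv:2612.22704. We also borrow standard tools of mathematical physics: Dirichlet–Neumann bracketing, quadratic partitions of unity, and the convexity of the Gross–Pitaevskii functional in the density (Lieb et al., 2000).

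Section 2 recalls facts about the kernel, and Section 3 describes all estimators of the form (1). Sections 4 and 5 treat the uniform error and the MISE. Section 6 deals with bounded starts and renormalisation, and Section 7 with data-driven starts. Section 8 concludes.

## 2 The von Mises kernel and the sampling noise (A brief review)

Functions are defined on the circle $\mathbb T$ unless stated otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $H^1$ for the absolutely continuous functions with square integrable derivative. Constants $C,c>0$ do not depend on $n$. A *start* is a positive continuous function, which may depend on the sample and on $f$. We assume throughout:

**A1.** The $\Theta_i$ are i.i.d. with a positive density $f\in C^1(\mathbb T)$. We put $m=\min f$.

**A2.** The sequence $\nu=\nu(n)$ is nonrandom, $\nu\to\infty$ and $\epsilon=\nu^{1/2}/n\to0$.

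Assumption A2 is the bandwidth condition of Ziane et al. (2025). Set

$$b=\frac1{2\nu},\qquad \tau=\frac{\nu}{\sqrt n},\qquad \lambda=\epsilon^{2/3}=\tau^{1/3}n^{-1/2}.$$

Let $K$ denote convolution with $k_\nu$. Its Fourier multipliers are $a_j=I_{|j|}(\nu)/I_0(\nu)\in(0,1]$. It is standard that $1-a_1\sim b$ and that, for $\nu\ge1$,

$$k_\nu(s)+\nu^{-1/2}|k_\nu'(s)|\le C\nu^{1/2}e^{-c\nu s^2},\qquad |s|\le\pi.\tag{2}$$

The next lemma follows from known bounds on Bessel ratios (Amos, 1974). We include the short proof.

**Lemma 2.1.** *Each $a_j$ is nondecreasing in $\nu$, and*

$$1/a_j\ge1+bj^2,\qquad 1-a_j\le(1-a_1)j^2.\tag{3}$$

**Proof.** For $j\ge1$, the ratio $y=I_j/I_{j-1}$ satisfies $y'=1-y^2-(2j-1)y/\nu$ and $y'(0+)>0$. At a first zero of $y'$ we would have $y''=(2j-1)y/\nu^2>0$, which is impossible. Thus $y'>0$, which gives the monotonicity and

$$(2j-1)/\nu<1/y-y\le2(1/y-1).$$

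Hence $1/a_j\ge\prod_{i=1}^j\{1+(2i-1)b\}\ge1+bj^2$. The second inequality follows from $1-\cos js\le j^2(1-\cos s)$. □

Define the weighted empirical measure and its centred version by

$$\mu=\frac1n\sum_{i=1}^n\frac{\delta_{\Theta_i}}{f(\Theta_i)},\qquad \xi=\mu-d\theta,\qquad \xi(v)=\int v\,d\xi .$$

For nonrandom $v$ and $p\ge2$, Rosenthal's inequality gives

$$\mathbb E|\xi(v)|^p\le C_p\left(n^{-p/2}\|v\|^p+n^{1-p}\|v\|_p^p\right).\tag{4}$$

For any *random* $v\in H^1$ and any constant $0<\delta\le1$,

$$\mathbb E|\xi(v)|\le C(n\delta)^{-1/2}\left(\mathbb E\|v\|^2+\delta^2\,\mathbb E\|v'\|^2\right)^{1/2}.\tag{5}$$

Indeed, each Fourier coefficient of $\xi$ has second moment at most $C/n$, and $\sum_j(1+\delta^2j^2)^{-1}\le C/\delta$. The Cauchy–Schwarz inequality then gives (5).

## 3 The semiparametric estimator with an arbitrary start

### 3.1 Function g is unrestricted

For a positive continuous $F$, let $\rho(F)$ be the Perron root of the positive matrix

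$$M_F=\left[\frac{k_\nu(\Theta_i-\Theta_j)}{nF(\Theta_i)}\right]_{i,j\le n}.$$

Let $(x_1,\dots,x_n)$ be a positive eigenvector, and put

$$g_F(\theta)=\frac{F(\theta)}{n^{-1}\sum_jk_\nu(\theta-\Theta_j)x_j}.\tag{6}$$

We measure uniform relative error by $d(F_1,F_2)=\|\log(F_1/F_2)\|_\infty$.

**Theorem 3.1.** *For every sample and every $\nu>0$:*

*(i) $\tilde f_{g_F}=\rho(F)F$. A positive continuous $F$ has the form (1) if and only if $\rho(F)=1$.*

*(ii) $D_n:=\min_g d(\tilde f_g,f)=|\log\rho(f)|$.*

*(iii) For every positive continuous $p$, $\ d(\tilde f_{g_p},f)\le D_n+2d(p,f)$.*

**Proof.** By (6), $1/g_F(\Theta_i)=\rho(F)x_i$. Substitution in (1) gives $\tilde f_{g_F}=\rho(F)F$. Conversely, if $F=\tilde f_g$, then $M_F$ fixes the positive vector $(1/g(\Theta_i))_i$, so $\rho(F)=1$ by the Perron–Frobenius theorem.

The Perron root is monotone and homogeneous in the entries of the matrix. Therefore

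$$|\log\rho(F_1)-\log\rho(F_2)|\le d(F_1,F_2).\tag{7}$$

Thus $d(\tilde f_g,f)\ge|\log\rho(f)|$, with equality at $g=g_f$. Finally $d(\rho(p)p,f)\le|\log\rho(p)|+d(p,f)$, and (7) gives (iii). □

### 3.2 Two bounds for the Perron root

Put $Q(\phi)=\iint k_\nu(x-y)\phi(x)\phi(y)\,d\mu(x)\,d\mu(y)$. The sample points are almost surely distinct, and $M_F$ is diagonally similar to a symmetric matrix. The Rayleigh formula gives

$$\rho(F)=\max_\phi\frac{Q(\phi)}{\int\phi^2U\,d\mu},\qquad U=F/f.\tag{8}$$

**Lemma 3.1.** *Let $U=F/f$ and $T\phi=2\phi\,K\phi-\phi^2$.*

*(i) For every $\phi\in H^1$,*

$$\int\phi^2\{\rho(F)U-1\}\,d\mu\ \ge\ Y(\phi):=\xi(T\phi)-(1-a_1)\|\phi'\|^2.\tag{9}$$

*(ii) If $\int\psi^2U^{-1}d\mu\le\|\psi\|^2+b\|\psi'\|^2$ for all $\psi\in H^1$, then $\rho(F)\le1$.*

**Proof.** (i) The kernel is positive definite. Applying this to the signed measure $\phi\,d\xi$ gives $Q(\phi)\ge2\int\phi K\phi\,d\mu-\int\phi K\phi\,d\theta$. Hence

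$$Q(\phi)-\int\phi^2d\mu\ge\xi(T\phi)-\int\phi(\phi-K\phi)\,d\theta.$$

Now use (3) and (8).

(ii) Let $\psi=K(\phi\mu)$, and let $c_j$ be the coefficients of $\phi\mu$ in the orthonormal Fourier basis. By (3),

$$\|\psi\|^2+b\|\psi'\|^2=\sum_j(1+bj^2)a_j^2|c_j|^2\le\sum_ja_j|c_j|^2=Q(\phi).$$

Also $Q(\phi)=\int\phi\psi\,d\mu$. The Cauchy–Schwarz inequality and the hypothesis give $Q(\phi)^2\le Q(\phi)\int\phi^2U\,d\mu$. Conclude by (8). □

We shall apply (9) to bumps $\phi(\theta)=\chi((\theta-x)/l)$, with $\chi\in C_c^\infty(\mathbb R)$, $l\to0$ and $\nu l^2\to\infty$. Since $\|Kv-v\|_\infty\le C\nu^{-1}\|v''\|_\infty$, such bumps satisfy

$$T\phi(\theta)=\zeta_n((\theta-x)/l),\qquad \operatorname{supp}\zeta_n\subset\operatorname{supp}\chi,\qquad \zeta_n\to\chi^2\text{ in }C^1,\tag{10}$$

where $\zeta_n$ does not depend on $x$.

## 4 The smallest uniform error and its properties

We use two published results. Here and below, $W$ is a standard Brownian motion, and integrals of $H^1$ functions against $dW$ are defined pathwise by parts.

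* The uniform empirical process can be coupled with a Brownian bridge so that their uniform distance is $O_P(n^{-1/2}\log n)$ (Komlós et al., 1975).
* As $L\to\infty$, the supremum of $\int_0^L\psi^2dW-\|\psi'\|^2$ over $\psi\in H_0^1(0,L)$ with $\|\psi\|=1$ is $(1+o_P(1))(\frac38\log L)^{2/3}$ (McKean, 1994; Dumaz and Labbé, 2020, Theorem 1).

**Theorem 4.1.** *Under A1 and A2:*

*(i) If $\tau=O(1)$, then $D_n=O_P(n^{-1/2})$. If $\tau\to0$, then $\sqrt nD_n$ converges in law to $|N(0,\sigma^2)|$, where $\sigma^2=(2\pi)^{-2}\int f^{-1}-1$.*

*(ii) If $\tau\to\infty$ and $\epsilon\log n\to0$, then*

$$D_n=\left(\frac12+o_P(1)\right)h_n,\qquad h_n=\left\{\frac{\nu^{1/2}\log(\nu/\sqrt n)}{n\min f}\right\}^{2/3}.\tag{11}$$

*(iii) $D_n\to0$ in probability if and only if $\epsilon\log n\to0$.*

**Proof.** *Step 1: Gaussian approximation.* Put $Z=\int f^{1/2}dW$ and $G(v)=\int vf^{-1/2}dW-Z\int v$. The coupling and an integration by parts give, simultaneously for all $v\in H^1$,

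$$|\xi(v)-n^{-1/2}G(v)|\le\delta_n(\|v\|_1+\|v'\|_1),\qquad \delta_n=O_P(n^{-1}\log n).\tag{12}$$

Let $\Lambda(t)=\sup_{\|\psi\|=1}\{G(\psi^2)-\|\psi'\|^2/(2t)\}$, and fix $0<\eta<1/2$. For $v=\psi^2$ with $\|\psi\|=1$, the error in (12) is at most $\delta_n+\delta_n^2/(\eta b)+\eta b\|\psi'\|^2$. Hence

$$\xi(\psi^2)-(1-\eta)b\|\psi'\|^2\le t_n:=n^{-1/2}\Lambda\Big(\frac{\tau}{1-2\eta}\Big)+\delta_n+\frac{\delta_n^2}{\eta b}.\tag{13}$$

Apply Lemma 3.1(ii) with the constant $U=1+\max(t_n,-\eta)$, and apply (9) with $\phi=1$. This gives

$$\xi(1)/\mu(\mathbb T)\le\rho(f)-1\le\max(t_n,-\eta).\tag{14}$$

*Step 2: proof of (i).* If $\|\psi\|=1$, then $v=\psi^2-1/(2\pi)$ has integral zero, so $\|v\|_1+\|v'\|_1\le C\|\psi'\|$. Thus $|G(v)|\le C_W\|\psi'\|$, where $C_W$ is finite and its law does not depend on $n$. It follows that

$$0\le\Lambda(t)-G(1)/(2\pi)\le C_W^2t/2.$$

For bounded $\tau$ we have $\delta_n+\nu\delta_n^2=o_P(n^{-1/2})$. Also $\mu(\mathbb T)\to2\pi$ in probability, and $G(1)/(2\pi)$ has variance $\sigma^2$. Now (14) proves (i).

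*Step 3: upper bound in (ii).* Put $H=\sqrt n\,h_n=(\tau^{1/2}\log\tau/m)^{2/3}$. Then $H\to\infty$ and $h_n\to0$. Moreover $\delta_n+\nu\delta_n^2=o_P(h_n)$. Indeed, $\nu\delta_n^2=O_P(n^{-1}\log^2n)$ when $\nu\le n$. When $\nu>n$, we have $\log n\le2\log\tau$, so $\nu\delta_n^2=O_P(h_n^3)$.

Choose smooth $\chi_1,\chi_2$, supported in proper arcs, with $\chi_1^2+\chi_2^2=1$. For $\|\psi\|=1$ put $\psi_i=\chi_if^{-1/4}\psi$. Then $G(\psi^2)=\sum_i\int\psi_i^2dW-Z$, and

$$\sum_i\|\psi_i\|^2\le m^{-1/2},\qquad \sum_i\|\psi_i'\|^2\le(1+\eta)m^{-1/2}\|\psi'\|^2+C_\eta .$$

Let $S_i(\alpha)$ be the supremum of $\int\varphi^2dW-\alpha\|\varphi'\|^2$ over $\varphi\in H_0^1$ of the $i$th arc with $\|\varphi\|=1$. Rescaling lengths by $\alpha^{2/3}$ and using McKean's theorem gives

$$S_i(\alpha)=(1+o_P(1))\,\alpha^{-1/3}\{\tfrac14\log(1/\alpha)\}^{2/3}\qquad(\alpha\to0).$$

With $\alpha=m^{1/2}/\{2\tau(1+\eta)\}$ we obtain

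$$\Lambda(\tau)\le m^{-1/2}\max_iS_i(\alpha)_++\alpha C_\eta+|Z|=\{\tfrac12(1+\eta)^{1/3}+o_P(1)\}H.$$

Use this with $\tau/(1-2\eta)$ in place of $\tau$ in (13). Since $\eta$ is arbitrary, (14) gives $\rho(f)-1\le(\frac12+o_P(1))h_n$.

*Step 4: lower bound in (ii).* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\|\chi\|=1$, and put $l=(\tau H)^{-1/2}$. Then $\nu l^2=1/h_n$ and $\log\tau/(ml)=H^2$.

Take an arc of length $1/\log\tau$ around a minimum point of $f$. Place in it $N\asymp1/(l\log\tau)$ bumps $\phi_j=l^{-1/2}\chi((\cdot-x_j)/l)$ with disjoint supports. Note that $\log N\sim\frac23\log\tau$. By (10), the variables $\int T\phi_j\,f^{-1/2}dW$ are independent centred normals, with variances uniformly asymptotic to $\|\chi\|_4^4/(ml)$. Therefore

$$\max_jG(T\phi_j)=\left(\tfrac2{\sqrt3}\|\chi\|_4^2+o_P(1)\right)H.$$

The error in (12) is $O(\delta_n/l)=O\{(\nu\delta_n^2h_n)^{1/2}\}=o_P(h_n)$. Also $(1-a_1)\|\phi_j'\|^2\sim\frac12\|\chi'\|^2h_n$, and (13) gives $\max_j\int\phi_j^2d\mu\le1+o_P(1)$. Thus (9) yields

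$$\rho(f)-1\ge\left(\tfrac2{\sqrt3}\|\chi\|_4^2-\tfrac12\|\chi'\|^2+o_P(1)\right)h_n$$

whenever the constant is positive. Let $\chi$ approach $2^{-1/2}\operatorname{sech}$ in $H^1(\mathbb R)$. The limit has $\|\chi\|_4^4=\|\chi'\|^2=1/3$, so the constant tends to $\frac23-\frac16=\frac12$. Hence $\log\rho(f)=(\frac12+o_P(1))h_n$.

*Step 5: proof of (iii).* Sufficiency follows from (i) and (ii) along subsequences. Conversely, suppose that along a subsequence $\epsilon\log n\ge c$ and $D_n\to0$ in probability. Choose $s_n\to0$ with $s_n\ge1/\log n$ and $\mathbb P(D_n>s_n)\to0$, and put $\nu'=(ns_n/\log n)^2$. Eventually $\nu'\le\nu$.

By Lemma 2.1 and the Fourier expansion of $Q$, the root $\rho(f)$ is nondecreasing in $\nu$. Step 4 applied to $\nu'$ gives $\log\rho(f)\ge c's_n^{2/3}>s_n$ with probability tending to one. This is a contradiction. □

For a von Mises density with concentration $\kappa$, the variance in (i) is $I_0(\kappa)^2-1$. In (ii), the power $2/3$ replaces the square root in the classical uniform fluctuation $(\epsilon\log\nu)^{1/2}$. Theorem 3.1(iii) gives the following consequence.

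**Corollary 1.** *In the setting of Theorem 4.1(ii), let $p$ be a positive continuous estimator with $d(p,f)=o_P(h_n)$. Then the data-driven start $g_p$ attains (11).*

If $f\in C^4$ and $\nu\ge n^{2/3}$, a fourth-order kernel estimator truncated below at $1/n$ can serve as $p$. With its usual bandwidth, its uniform error is $O_P\{(\log n/n)^{4/9}\}$.

## 5 The smallest MISE and its properties

Write $\mathrm{MISE}(F)=\mathbb E\|F-f\|^2$. Call a sequence of estimators $F\in H^1$ *regular* if $\mathbb E\|F'\|^2=O(\nu)$. By (2) and (4), $\tilde f_g$ is regular whenever $\max g/\min g\le C$ and $|(\log g)'|\le C\nu^{1/2}$.

Some such condition is needed. A function equal to $\rho(f)f$ at the sample points, and to $f$ outside tiny neighbourhoods of them, has Perron root one. Its integrated squared error can be arbitrarily small.

### 5.1 The constant γ

Let $R$ be a positive integer, and let $B$ be a bounded measurable function on $[0,R]$ with $B(0)=0$. Put $\int v\,dB=v(R)B(R)-\int_0^RBv'$ and

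$$\mathcal E_B(\psi)=2\int\psi^2dB-\int_0^R(\psi'^2+\psi^4),\qquad N_R(B)=\sup_{\psi\in H^1(0,R)}\mathcal E_B(\psi).$$

Define

$$\gamma=\sup_{R\in\mathbb N}\ \frac1R\,\mathbb E\sup_{\psi\in H_0^1(0,R)}\mathcal E_W(\psi).\tag{15}$$

**Lemma 5.1.** *(i) The functional $N_R$ is continuous for the uniform norm. There is a Lipschitz function $q_B\ge0$ with $\int q_B^2=N_R(B)$ and*

$$\int\chi^2dB\le\int q_B\chi^2+\tfrac12\|\chi'\|^2\qquad\text{for all }\chi\in H^1(0,R).\tag{16}$$

*For fixed $R$, the quantity $\|q_B\|_\infty+\|q_B'\|_\infty$ is bounded by a polynomial in $\|B\|_\infty$.*

*(ii) We have $0<\gamma<\infty$ and $\mathbb EN_R(W)\le\gamma R+C\sqrt R$.*

**Proof.** (i) Split $[0,R]$ into closed unit intervals $I$, and let $X_I$ be the oscillation of $B$ on $I$. Integrate by parts and use $\sup_I|v|\le\int_I(|v|+|v'|)$. With $M_I=2(X_I+16X_I^2)^2$, this gives

$$2\Big|\int_I\psi^2dB\Big|\le2X_I\int_I(\psi^2+4|\psi\psi'|)\le M_I+\frac12\int_I(\psi'^2+\psi^4).\tag{17}$$

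So $0\le N_R(B)\le\sum M_I$, and $\mathcal E_B(\psi)\ge0$ implies $\int(\psi'^2+\psi^4)\le2\sum M_I$. This bound gives the continuity of $N_R$. It also gives a maximiser $\psi$, because a bounded sequence in $H^1(0,R)$ has a subsequence converging weakly and uniformly.

Put $q_B=\psi^2$. Stationarity under $\psi\mapsto t\psi$ gives $\int q_B^2=N_R(B)$. For $t>0$, the function $\psi_t=(\psi^2+t\chi^2)^{1/2}$ satisfies $\psi_t'^2\le\psi'^2+t\chi'^2$. Hence

$$0\ge\mathcal E_B(\psi_t)-\mathcal E_B(\psi)\ge t\Big(2\int\chi^2dB-\|\chi'\|^2-2\int q_B\chi^2\Big)-t^2\int\chi^4.$$

Dividing by $t$ and letting $t\to0$ proves (16). The same derivative inequality makes $\mathcal E_B$ strictly concave in $\psi^2$, so $q_B$ is unique.

The Euler–Lagrange equation reads $(\psi'+2B\psi)'=2B\psi'+2\psi^3$. Thus $\psi'+2B\psi$ and its derivative have $L^1$ norms bounded by a polynomial in $\|B\|_\infty$. This bounds $\|\psi'\|_\infty$, and hence $\|q_B'\|_\infty$, in the required way.

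(ii) By (17), $\mathbb EN_R(W)\le CR$, so $\gamma<\infty$. For a fixed nonzero $\psi\in H_0^1$, we have $2\int\psi^2dW>\|\psi'\|^2$ with positive probability. On this event $\mathcal E_W(t\psi)>0$ for small $t>0$, so $\gamma>0$.

For $R\ge2$ put $\alpha(s)=\frac\pi2\min(s,R-s,1)$, and let $\psi$ attain $N_R(W)$. Since $\sin^4\alpha+\cos^4\alpha\le1$,

$$N_R(W)\le\mathcal E_W(\psi\sin\alpha)+\mathcal E_W(\psi\cos\alpha)+\int\alpha'^2\psi^2.$$

The first term has mean at most $\gamma R$. By (17), the second is at most $M_{[0,1]}+M_{[R-1,R]}$. The third is at most $C(\int\psi^4)^{1/2}=CN_R(W)^{1/2}$. Taking expectations finishes the proof. □

### 5.2 Asymptotic properties

**Theorem 5.1.** *Assume A1, A2 and $\nu/\sqrt n\to\infty$.*

*(i) For every sequence of starts such that $\tilde f_g$ is regular,*

$$\mathrm{MISE}(\tilde f_g)\ge(\gamma+o(1))\left(\frac{\nu^{1/2}}n\right)^{4/3}\int_0^{2\pi}f^{2/3}(\theta)\,d\theta.\tag{18}$$

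*(ii) There are starts in $H^1$, depending on $f$, for which equality holds in (18) and $\mathbb E\|\tilde f_g'\|^2=o(\nu)$.*

**Proof.** *Step 1: local scaling.* Fix $R$. Cut the circle into arcs $J=[x_J,x_J+Rl_J)$ with $l_J^3\sim nf(x_J)/\nu^2$ uniformly in $J$. Arcs carrying equal integrals of $f^{-1/3}$ achieve this. Note that $l_J\asymp\tau^{-2/3}\to0$. Put

$$\lambda_J=\frac1{\nu l_J^2}\sim\lambda f(x_J)^{-2/3},\qquad B_J(s)=\frac{\xi([x_J,x_J+sl_J))}{\lambda_Jl_J}\quad(0\le s\le R).$$

Then $nf(x_J)\lambda_J^2l_J\to1$, so the covariance of $B_J$ tends to that of $W$. The process $B_J$ is an empirical process indexed by nested intervals, with jumps of size $O(\lambda)$. Along any sequence of arcs it therefore converges in law to $W$ for the uniform norm, by Donsker's theorem for changing classes (van der Vaart, 1998, Theorem 19.28).

Let $n_J$ be the number of observations in $J$. Symmetrisation, followed by the Doob and Khintchine inequalities, gives $\mathbb E\|B_J\|_\infty^{2p}\le C(nl_J)^{-p}\,\mathbb En_J^p=O(1)$ for every $p\ge1$. Thus, for every continuous functional $\Phi$ of polynomial growth,

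$$\max_J|\mathbb E\Phi(B_J)-\mathbb E\Phi(W)|\to0.\tag{19}$$

The weights $\omega_J=f(x_J)^2\lambda_J^2l_J$ satisfy

$$\sum_J\omega_J\sim R^{-1}\lambda^2\int f^{2/3}.\tag{20}$$

*Step 2: proof of (i).* By passing to a subsequence, we may assume $\mathrm{MISE}(\tilde f_g)=O(\lambda^2)$. Put $U=\tilde f_g/f$, and fix a finite set $\Psi\subset C_c^\infty(0,R)$. For $\psi\in\Psi$ define

$$\phi_{J,\psi}(\theta)=f(x_J)\lambda_J^{1/2}\psi\Big(\frac{\theta-x_J}{l_J}\Big),\qquad Z_{J,\psi}=2Y(\phi_{J,\psi})-\int\frac{\phi_{J,\psi}^4}{f^2}.$$

We have $\xi(\phi_{J,\psi}^2)=\omega_J\int\psi^2dB_J$ and $2b\|\phi_{J,\psi}'\|^2=\omega_J\|\psi'\|^2$. By (4) and (10), it follows that $\mathbb E|Z_{J,\psi}/\omega_J-\mathcal E_{B_J}(\psi)|\to0$ uniformly in $J$.

On each arc let $\phi_J$ be a function $\phi_{J,\psi}$ maximising $Z_{J,\psi}$, and put $S=\sum_J\phi_J^2$. Pointwise, $f^2(U-1)^2\ge2S(U-1)-S^2/f^2$. Since $\rho(\tilde f_g)=1$, applying (9) to each $\phi_J$ gives

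$$\|\tilde f_g-f\|^2\ge\sum_J\max_{\psi\in\Psi}Z_{J,\psi}-2\xi(v),\qquad v=S(U-1).$$

Here $S\le C\lambda$ and $|S'|\le C\lambda\nu^{1/2}$. So $\mathbb E\|v\|^2=O(\lambda^4)$, and regularity gives $\mathbb E\|v'\|^2=O(\lambda^2\nu)$. By (5) with $\delta=\lambda\nu^{-1/2}$, we get $\mathbb E|\xi(v)|=O(\epsilon^{1/6}\lambda^2)$. Now (19) and (20) yield

$$\liminf\lambda^{-2}\,\mathrm{MISE}(\tilde f_g)\ge R^{-1}\,\mathbb E\max_{\psi\in\Psi}\mathcal E_W(\psi)\int f^{2/3}.$$

Let $\Psi$ increase to a dense subset of $H_0^1(0,R)$, and take the supremum over $R$.

*Step 3: a function with Perron root at most one.* On $J$ put $V_J(\theta)=\lambda_Jq_{B_J}((\theta-x_J)/l_J)$. Since $\lambda_Jl_J^2/2=b$, inequality (16) becomes

$$\int_J\chi^2d\mu\le\int_J(1+V_J)\chi^2+b\int_J\chi'^2.$$

Set $s_J=\frac12b^{1/2}\|V_J'\|_\infty$ and $U_J=1+V_J+s_J$. For $\psi\in H^1$ take $\chi=\psi U_J^{-1/2}$. If $s_J>0$, then

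$$b\chi'^2\le b(1+s_J)\frac{\psi'^2}{U_J}+b\Big(1+\frac1{s_J}\Big)\frac{V_J'^2\chi^2}{4U_J^2}\le b\psi'^2+s_J\chi^2.$$

The resulting bound is immediate if $s_J=0$. Consequently

$$\int_J\psi^2U_J^{-1}d\mu\le\int_J(\psi^2+b\psi'^2).\tag{21}$$

Remove each jump between neighbouring functions $U_J$ by adding, on its lower side, a linear ramp of width $\nu^{-1/2}=o(l_J)$. This gives a Lipschitz function $1+V$ on $\mathbb T$ with $1+V\ge U_J$ on each $J$. Summing (21) and using Lemma 3.1(ii) shows that $\rho(f(1+V))\le1$.

By Lemma 5.1(i) and the moment bounds of Step 1, $\mathbb Es_J^2=O(\lambda^3)$. The ramps have total expected squared norm $O(\lambda^{5/2})$, and $\mathbb E\|V'\|^2=O(\lambda^2\nu)$. Hence, by (19) and (20),

$$\mathbb E\|fV\|^2=\sum_J\omega_J\,\mathbb EN_R(B_J)+o(\lambda^2)=\Big\{\frac{\mathbb EN_R(W)}R+o(1)\Big\}\lambda^2\int f^{2/3}.$$

*Step 4: proof of (ii).* If $\rho(f)\ge1$, then by (7) there is a least $t\in[0,1]$ with $\rho(f(1+tV))=1$. Put $F=f(1+tV)$. If $\rho(f)<1$, put $F=\rho(f)f$. In this case (9) with $\phi=1$ gives $1-\rho(f)\le\|f\|_\infty|\xi(1)|$.

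In both cases $\rho(F)=1$, so $F=\tilde f_{g_F}$ with $g_F\in H^1$. Moreover

$$\mathrm{MISE}(F)\le\mathbb E\|fV\|^2+O(1/n),\qquad \mathbb E\|F'\|^2=O(1+\lambda^2\nu)=o(\nu),$$

and $1/n=o(\lambda^2)$. Let $R\to\infty$ sufficiently slowly with $n$. Lemma 5.1(ii) and part (i) complete the proof. □

## 6 Bounded starts and renormalisation

Jones et al. (1999) also consider the renormalised estimator $\tilde f_g/\int\tilde f_g$. For unrestricted starts it admits no lower bound, since $g_f$ returns $f$ exactly. The next theorem shows that the exponent $4/3$ survives renormalisation for bounded starts, and that an explicit bounded start attains it. Put $r=\lambda+n^{-1/2}$.

**Theorem 6.1.** *Under A1 and A2:*

*(i) There is a $C^1$ start, depending on $f$, with $e^{-1}\le g/f\le e$ and the following property. For large $n$, both $F=\tilde f_g$ and $F=\tilde f_g/\int\tilde f_g$ satisfy $\mathrm{MISE}(F)\le Cr^2$ and $\mathbb E\|F'\|^2\le C\nu$. The constant depends only on upper bounds for $1/m$ and $\|f\|_{C^1}$.*

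*(ii) Suppose $\nu/\sqrt n\to\infty$ and $\max g/\min g=O_P(1)$. Let $c_n>0$ be any random variables such that $\tilde f_g/c_n$ is regular. Then $\liminf\epsilon^{-4/3}\,\mathrm{MISE}(\tilde f_g/c_n)>0$.*

The construction cancels the noise by an exponential change of variable, a device familiar from the parabolic Anderson model (Hairer and Labbé, 2015).

**Proof of (i).** *Step 1: a corrector.* Let $w=\Gamma*\xi$, where

$$\Gamma(\theta)=\frac1{2\pi}\sum_{j\in\mathbb Z}\frac{a_j}{1-a_j+r}\,e^{ij\theta}.$$

Then $w$ is smooth and $K\xi+Kw-w=rw$. By (3), the multipliers are at most $1/(r+bj^2)$. Put $j_0=(r\nu)^{1/2}$, which is at most $n$ for large $n$. The Parseval and Hausdorff–Young inequalities give

$$\|\Gamma\|^2\le Cr^{-2}(1+j_0),\qquad \|\Gamma'\|_p\le C_p\,\nu j_0^{-1/p}\quad(2\le p<\infty).$$

Write $[X]_p=(\mathbb E\int|X(\theta)|^pd\theta)^{1/p}$. By (4) and $\epsilon\le r^{3/2}$,

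$$[rw]_2\le C\Big(\frac{1+j_0}n\Big)^{1/2}\le Cr,\qquad [w']_p\le\frac{C_p\,\nu}{(nj_0)^{1/2}}\le C_p(\nu r)^{1/2}.\tag{22}$$

*Step 2: making it bounded.* If $w$ takes no integer value, let $z$ be the constant $\lfloor w\rfloor$. Otherwise put $z=w$ on $\{w\in\mathbb Z\}$. On each complementary arc $(x,x+l)$, put

$$z(x+ls)=w(x)+\{w(x+l)-w(x)\}(3s^2-2s^3),\qquad 0<s<1.$$

The increment in braces is $0$ or $\pm1$. By uniform continuity it is nonzero on finitely many arcs only, and $z$ is constant between these. So $z$ is $C^1$ with a Lipschitz derivative.

On an arc with nonzero increment, Hölder's inequality gives $\int|w'|^p\ge l^{1-p}$, whereas $|z'|\le3/(2l)$ and $\int z''^2=12l^{-3}$. Thus $u=w-z$ satisfies

$$|u|\le1,\qquad \|u'\|_p\le3\|w'\|_p,\qquad \|z''\|^2\le12\|w'\|_4^4.\tag{23}$$

We take $g=fe^{-u}$.

*Step 3: the error.* Put $U=\tilde f_g/f=e^{-u}K(e^u\mu)$ and $\Delta_s(\theta)=u(\theta+s)-u(\theta)$. Then

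$$U-1=rw+(z-Kz)+S_1+S_2,\tag{24}$$

where

$$S_1=\int k_\nu(s)\Delta_s\,\xi(\theta+ds),\qquad S_2=\int k_\nu(s)(e^{\Delta_s}-1-\Delta_s)\,\mu(\theta+ds).$$

By (3), (22) and (23), $[z-Kz]_2\le C\nu^{-1}[w']_4^2\le Cr$.

Let $k_{\theta,s}$ be $k_\nu(\cdot-\theta)$ restricted to $\theta+(s,\pi]$ if $s>0$, and to $\theta+(-\pi,s)$ if $s<0$. By (2) and (4),

$$[\xi(k_{\cdot,s})]_4\le C\epsilon^{1/2}e^{-c\nu s^2},\qquad [\mu(k_{\cdot,s})]_4\le Ce^{-c\nu s^2}.$$

Write $\Delta_s$ and $e^{\Delta_s}-1-\Delta_s$ as integrals of their derivatives in $s$. Fubini's theorem and $|\Delta_s|\le2$ give

$$|S_1|\le\int_{-\pi}^\pi|u'(\theta+s)|\,|\xi(k_{\theta,s})|\,ds,\qquad |S_2|\le C\int_{-\pi}^\pi|u'(\theta+s)|\,|\Delta_s|\,\mu(k_{\theta,s})\,ds.$$

Since $[\Delta_s]_8\le|s|[u']_8$, the Hölder and Minkowski inequalities yield

$$[S_1]_2\le C[u']_4(\epsilon/\nu)^{1/2}\le Cr,\qquad [S_2]_2\le C[u']_8^2/\nu\le Cr.$$

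By (24), the MISE is at most $Cr^2$. Also $|U'|\le C(|u'|\,K\mu+|k_\nu'|*\mu)$, so $[U']_2^2\le C\nu$.

Finally, the mass $\int\tilde f_g$ is at least $\min g/\max g\ge c$, and it differs from one by at most $\sqrt{2\pi}\,\|\tilde f_g-f\|$. Both bounds therefore pass to the renormalised estimator. □

**Proof of (ii).** Applying (5) to $|v|$ with $\delta=1/n$ gives

$$\mathbb E\int|v|\,d\mu\le C\left(\mathbb E\|v\|^2+n^{-2}\,\mathbb E\|v'\|^2\right)^{1/2}.\tag{25}$$

Put $U=\tilde f_g/f$ and $L=\int|U/c_n-1|\,d\mu$. By (25) and regularity, $(\mathbb EL)^2\le C\,\mathrm{MISE}(\tilde f_g/c_n)+O(\epsilon^2)$. Since $\epsilon=o(\lambda)$, it suffices to show $\mathbb EL\ge c\lambda$.

Let $U^*$ be the ratio constructed in part (i). By (25), $\mathbb E\int|U^*-1|\,d\mu=O(\lambda)$. Multiplying $g$ by a constant does not change (1), so we may suppose that $\phi=f/g$ has minimum one. For a large constant $A$ and all large $n$, the event

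$$\max\phi\le A,\qquad \int|U^*-1|\,d\mu\le A\lambda,\qquad \mu(\mathbb T)\ge1$$

has probability at least $1/2$. Work on this event, and suppose $L\le\lambda$.

We have $K(\phi\mu)=U\phi$ and $\rho(fU^*)=1$. So (8) gives $\int\phi^2U\,d\mu=Q(\phi)\le\int\phi^2U^*d\mu$. It follows that $c_n-1\le A^2(c_n+A)\lambda$. For large $n$ this forces $c_n\le1+A_1\lambda\le2$, where $A_1=A^2(2+A)$.

Take the arcs of Section 5.2 with $R=1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $\phi_J=\chi((\cdot-x_J)/l_J)$. Call $J$ *heavy* if

$$Y(\phi_J)\ge(2A_1+1)\lambda l_J\quad\text{and}\quad\mu(J)\le2l_J.$$

On a heavy arc, (9) gives $\int_J|U-c_n|\,d\mu\ge Y(\phi_J)-A_1\lambda\mu(J)\ge\lambda l_J$.

By (10) and the bivariate Lindeberg theorem, any two of the variables $Y(\phi_J)/(\lambda_Jl_J)$ converge jointly to independent $N(-\frac12\|\chi'\|^2,\|\chi\|_4^4)$ variables. The convergence is uniform over pairs of distinct arcs. Also $\mathbb P\{\mu(J)>2l_J\}\to0$ uniformly. The total length of the heavy arcs therefore has mean bounded away from zero and variance tending to zero. It exceeds some $c_0>0$ with probability tending to one, and then $2L\ge c_nL\ge c_0\lambda$.

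Hence $L\ge\min(1,c_0/2)\lambda$ with probability at least $1/2-o(1)$. □

## 7 Choice of the start from the data

Let $p$ be a pilot estimator with $\mathrm{MISE}(p)\le s_n$, where $s_n$ is known. For $1\le A\le\infty$, let $\mathcal G_A$ be the set of positive $g\in H^1$ with $\max g/\min g\le A$. Let $\hat g_A$ minimise over $\mathcal G_A$, to within $1/n$, the criterion

$$\mathcal C(g)=\|\tilde f_g-p\|^2+\frac{s_n+r^2}{\nu}\,\|\tilde f_g'\|^2.\tag{26}$$

The criterion does not involve $f$. It is continuous for the $H^1$ norm, so $\hat g_A$ can be chosen measurably from a countable dense set.

**Theorem 7.1.** *Under A1 and A2:*

*(i) If $\nu/\sqrt n\to\infty$ and $s_n=o(\epsilon^{4/3})$, then $\tilde f_{\hat g_\infty}$ is regular and attains equality in (18).*

*(ii) If $e^2\max f/m\le A<\infty$, then $\tilde f_{\hat g_A}$ and its renormalisation are regular, with MISE at most $C(s_n+n^{-1}+\epsilon^{4/3})$ for large $n$. The constant depends only on $A$ and on upper bounds for $1/m$ and $\|f\|_{C^1}$.*

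**Proof.** For (i), compare with the start of Theorem 5.1(ii). This gives $\mathbb E\,\mathcal C(\hat g_\infty)\le(\gamma+o(1))\lambda^2\int f^{2/3}$. The second term of (26) then gives regularity. The first term and the triangle inequality give the MISE bound, which matches (18).

For (ii), the start of Theorem 6.1(i) belongs to $\mathcal G_A$, so $\mathbb E\,\mathcal C(\hat g_A)\le C(s_n+r^2)$. Argue as before. The mass is at least $1/A$, so the bounds pass to the renormalised estimator. □

**Corollary 2.** *Let $\beta>1$, and let $\mathcal F$ be a nonempty set of densities, bounded in the Hölder space $C^\beta(\mathbb T)$ and uniformly bounded away from zero. Under A2, there are data-driven estimators (1), regular at each $f\in\mathcal F$ and with maximal MISE $O(n^{-2\beta/(2\beta+1)})$ over $\mathcal F$, if and only if*

$$\nu=O\big(n^{(\beta+2)/(2\beta+1)}\big).$$

*The same holds for renormalised estimators with $\max g/\min g$ bounded.*

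**Proof.** The condition is equivalent to $\epsilon^{4/3}=O(n^{-2\beta/(2\beta+1)})$. If it holds, apply Theorem 7.1(ii) with the trigonometric series estimator of degree $\lfloor n^{1/(2\beta+1)}\rfloor$ as pilot. Its MISE has the required order by Jackson's theorem.

If it fails, take a subsequence along which $\nu/n^{(\beta+2)/(2\beta+1)}\to\infty$. Then $\nu/\sqrt n\to\infty$, and Theorem 5.1(i) or Theorem 6.1(ii) applies at any fixed $f\in\mathcal F$. □

For $\beta=4$, the rate is $n^{-8/9}$ and the largest admissible order of $\nu$ is $n^{2/3}$.

## 8 Conclusion

The variance order $\nu^{1/2}/n$ shared by the classical, HG and JSH estimators is not imposed by the form (1). For positive $C^1$ densities and $\sqrt n\ll\nu\ll n^2$, the best regular estimator of that form has MISE asymptotic to $\gamma(\nu^{1/2}/n)^{4/3}\int f^{2/3}$. When also $\nu^{1/2}\log n/n\to0$, the best uniform error is given by (11). Without that condition, no start makes (1) uniformly consistent.

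The data-driven starts show that these limits can be reached. They are not claimed to improve on their pilots, and we have not studied their finite-sample behaviour. We have not evaluated $\gamma$ in closed form, and for renormalised estimators with bounded starts we have determined the optimal order but not the constant.
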